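# Multilevel Convergence and Weaker Approximation Properties for Nonsymmetric Reduction-based Algebraic Multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic multigrid based on approximate ideal restriction (AIR) is a practical solver for highly nonsymmetric linear systems. The convergence theorem of Manteuffel, Münzenmaier, Ruge, and Southworth covers two grids and requires a weak approximation property (WAP) with respect to $A^*A$. Here it is extended to many levels and to weaker approximation properties. If that WAP holds on every level, restriction is bounded, and the errors in F-relaxation and restriction are below an explicit threshold, the W-cycle contracts the $\ell^2$-residual independently of the number of levels. The V-cycle can diverge under the same hypotheses.

Restriction is then built by relaxing a sparse *seed*, and one constant is shown to determine the worst-case two-grid rate exactly. If the Hermitian part $H$ of $A$ is positive semidefinite, a WAP with respect to $H+A^*A/\|A\|$ and sufficiently accurate F-relaxation give two-grid convergence. They give uniform W-cycle convergence if they hold on all levels and the operator norms grow by a bounded factor per level. A best possible V-cycle bound follows when $H$ is definite and the WAP holds with respect to $H$ on each level. The two-grid hypotheses are verified for upwind discontinuous Galerkin methods of any fixed order, on shape-regular simplicial meshes with elementwise constant coefficients and a local condition on coarsening. The multilevel hypotheses are verified for nonsingular M-matrices with nonnegative row and column sums, under diagonally dominant splittings.

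## 1. Introduction

Simulations of transport lead to large, sparse linear systems that are far from symmetric. Algebraic multigrid (AMG) is attractive for such systems because its components parallelize well, but most of its theory rests on an energy norm that is no longer available. Reduction-based AMG offers a way around this. It splits the unknowns into F-points and C-points and approximates block Gaussian elimination. The AIR methods of [9, 10] follow this approach and perform well on upwind discretizations.

The main theorem of [9] explains part of this success. It proves two-grid convergence when restriction is close to ideal, F-relaxation is accurate, and interpolation satisfies a WAP with respect to $A^*A$. Two gaps remain. The theorem says nothing about the multilevel cycles that are used in practice. Moreover, as noted in [9], standard interpolation formulas lack the required approximation property for transport.

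This paper addresses both gaps. For the first, a norm is built recursively through the hierarchy, so that no equivalence of norms between levels is needed. For the second, the iteration that produces the restriction is started from a nonzero seed. The difference between $A$ and the two-grid preconditioner then factors into three terms: the error of the seed, the error of F-relaxation, and the error of interpolation. Interpolation and restriction can therefore share the approximation requirement.

Section 2 introduces the method and reviews earlier work. Section 3 develops the convergence theory, with the main results in Theorems 3.2, 3.4, 3.7, and 3.10. Section 4 verifies the hypotheses for two classes of upwind discretizations, and gives a periodic example on which the unseeded method diverges on fine meshes while the seeded method converges uniformly. As in the theorem of [9], all results concern convergence per cycle. No bound on the sparsity of coarse operators is claimed.

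## 2. Reduction-based algebraic multigrid

### 2.1. The cycle and its two-grid theory

Let $A\in\mathbb C^{n\times n}$ be nonsingular, with Hermitian part $H=(A+A^*)/2$. The Euclidean norm is $\|\cdot\|$, the spectral radius is $\rho(\cdot)$, and $\|v\|_{\mathcal H}^2=\langle\mathcal Hv,v\rangle$. Given a CF-splitting, write

$$
A=\begin{bmatrix}A_{ff}&A_{fc}\\A_{cf}&A_{cc}\end{bmatrix},\quad
P=\begin{bmatrix}W\\I\end{bmatrix},\quad
R=\begin{bmatrix}Z&I\end{bmatrix},\quad
Q=\begin{bmatrix}I&-W\end{bmatrix},\quad
J=\begin{bmatrix}0&I\end{bmatrix}.
$$

The coarse operator is $\mathcal K=RAP$. A cycle for $Ax=g$ consists of coarse-grid correction followed by the F-relaxation $x_f\leftarrow x_f+\Delta(g-Ax)_f$. Both $A_{ff}$ and $\Delta\approx A_{ff}^{-1}$ are assumed nonsingular. Define

$$
\delta_F=I-\Delta A_{ff},\qquad \delta_R=ZA_{ff}+A_{cf},\qquad \delta_P=A_{ff}W+A_{fc},\qquad D=\Delta^{-1}-A_{ff}.
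$$

Then

$$
D=A_{ff}\delta_F(I-\delta_F)^{-1},\qquad\text{so}\qquad
\frac{\|D\|}{\|A\|}\le\frac{\|\delta_F\|}{1-\|\delta_F\|}\quad\text{if }\|\delta_F\|<1. \tag{2.1}
$$

**Definition 2.1 (WAP).** Let $\mathcal H$ be Hermitian positive definite. Interpolation satisfies the WAP with respect to $\mathcal H$, with constant $C_W$, if

$$
\|Qv\|\le C_W\|A\|^{-1/2}\|v\|_{\mathcal H}\qquad\text{for all }v.
$$

The usual best-approximation form of the WAP implies this one, at the cost of a factor $(1+\|W\|^2)^{1/2}$ [9]. Powers of the two-grid error propagator are governed by a matrix $G$ on the F-points, recalled in Section 3.2. The result to be improved is the following.

**Theorem 2.2** ([9, §3.2]). *Suppose $P$ satisfies the WAP with respect to $A^*A/\|A\|$, and $\tau=C_W\|\delta_R\|/\|A\|<1$. Then $\|G\|\le(\|\delta_F\|+\tau)/(1-\tau)$.*

### 2.2. Seeded restriction

Ideal restriction solves $ZA_{ff}=-A_{cf}$. Applying F-relaxation to this equation, starting from a *seed* $Z_0$, gives

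$$
Z=Z_0-(Z_0A_{ff}+A_{cf})\Delta. \tag{2.2}
$$

If $A_{ff}=I-\mathcal L$ and $\Delta$ consists of $m$ Jacobi sweeps, this reads

$$
Z=-A_{cf}\sum_{i=0}^{m-1}\mathcal L^i+Z_0\mathcal L^m .
$$

Thus $Z_0=0$ gives the Neumann restriction ($n$AIR) of [9], and a seed adds one term. Set

$$
S=\begin{bmatrix}I\\-Z_0\end{bmatrix}.
$$

The seed satisfies the WAP with respect to $\mathcal H$, with constant $C_Z$, if $\|S^*u\|\le C_Z\|A\|^{-1/2}\|u\|_{\mathcal H}$ for all $u$. The choice $Z_0=W^*$ gives $S^*=Q$ and $C_Z=C_W$, so it requires no additional hypothesis.

### 2.3. Relation to existing methods

Relaxing a tentative transfer operator is an old idea. Stüben [16] analyzes it together with F-relaxation for symmetric positive definite matrices. Ali et al. [1] constrain AIR to reproduce smooth modes, and Moussa and Kahl [11] derive transfer operators from relaxation. The contribution here is the convergence analysis.

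For nonsymmetric matrices, Manteuffel and Southworth [8] prove W-cycle convergence in the $\sqrt{A^*A}$-norm. They use relaxation on the normal equations, approximation properties on both $P$ and $R$, and a condition on the angle between their ranges. Nabben and Rooch [12] prove a V-cycle bound for transfer operators that make coarse-grid correction orthogonal in a chosen inner product. Two-grid bounds are given by Notay [14] and Xu [17]. Notay [13] also reduces two-grid analysis of aggregation for M-matrices to the symmetric part. To our knowledge, none of these results gives a multilevel bound for AIR with F-relaxation alone, or a mesh-independent bound for AIR on high-order transport discretizations.

Section 3.4 is closest to the work of Cohen et al. [2] and Peng and Song [15] on approximate elimination for Eulerian Laplacians, which builds on [7]. We take from them the idea of measuring elimination errors against the symmetric parts on all levels. They use sparsification to obtain nearly linear cost, which is not attempted here. Theorem 3.10 gives the best possible accumulation bound, for any matrix with positive definite Hermitian part.

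## 3. Convergence of reduction-based AMG

### 3.1. Framework

The starting point is a factorization from [9]. Let

$$
\widehat W=W-\Delta\delta_P,\qquad \widehat P=\begin{bmatrix}\widehat W\\I\end{bmatrix},\qquad
X=\begin{bmatrix}I\\-Z\end{bmatrix}D-J^*\delta_R,\qquad N=XQ .
$$

Then

$$
M:=A+N=\begin{bmatrix}I&0\\-Z&I\end{bmatrix}
\begin{bmatrix}\Delta^{-1}&0\\0&\mathcal K\end{bmatrix}
\begin{bmatrix}I&-\widehat W\\0&I\end{bmatrix}. \tag{3.1}
$$

To check this, note that both sides have first block column $[\Delta^{-1};-Z\Delta^{-1}]$ and that both map $P$ to $AP=[\delta_P;\mathcal K-Z\delta_P]$. Hence $\mathcal K$ is the Schur complement of $M$, the two are nonsingular together, and

$$
M\widehat P=J^*\mathcal K,\qquad RM=\mathcal KJ,\qquad J\widehat P=RJ^*=I. \tag{3.2}
$$

If the coarse problem is solved with an approximate inverse $B_c$, one cycle has error propagator $I-BA$, where

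$$
B=\begin{bmatrix}\Delta&0\\0&0\end{bmatrix}+\widehat PB_cR=M^{-1}+\widehat P(B_c-\mathcal K^{-1})R. \tag{3.3}
$$

In particular, the two-grid error propagator is $E=M^{-1}N$.

We say that a level has *defect at most $\eta$ with respect to $\mathcal H$* if

$$
|\langle Nv,u\rangle|\le\eta\,\|v\|_{\mathcal H}\|u\|_{\mathcal H}\qquad\text{for all }u,v .
$$

For the restriction (2.2), we have $ZD+\delta_R=Z\Delta^{-1}+A_{cf}=Z_0D$, and therefore $X=SD$. This leads to the following lemma.

**Lemma 3.1.** *With seeded restriction, $N=SDQ$. If $P$ and the seed satisfy the WAP with respect to $\mathcal H$, the defect with respect to $\mathcal H$ is at most*

$$
\eta=C_WC_Z\,\|D\|/\|A\|. \tag{3.4}
$$

*Proof.* Apply the two approximation properties to $\langle Nv,u\rangle=\langle DQv,S^*u\rangle$. ∎

By (2.1), $\eta$ can be made as small as required by improving F-relaxation.

### 3.2. Two-grid convergence

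Let $T=QA^{-1}X$. Since $\det M=\det A\,\det(I+T)$, the coarse operator is nonsingular exactly when $I+T$ is. In that case $A^{-1}X=M^{-1}X(I+T)$, so

$$
G:=QM^{-1}X=T(I+T)^{-1},\qquad E^k=M^{-1}X\,G^{k-1}Q,\qquad \rho(E)=\rho(G). \tag{3.5}
$$

This is the matrix $G$ of Theorem 2.2. For seeded restriction, $T=(QA^{-1}S)D$, and the first factor does not depend on relaxation. Define the *joint approximation constant*

$$
\kappa=\|QA^{-1}S\| .
$$

**Theorem 3.2 (Exact worst-case rate).** *Fix $W$, $Z_0$, and $0<\sigma<\|A_{ff}^{-1}\|^{-1}$. Consider all F-relaxations with $\|D\|\le\sigma$, each with the restriction (2.2). If $\kappa\sigma<1$, every $\mathcal K$ is nonsingular and*

$$
\max\rho(E)=\max\|G\|=\frac{\kappa\sigma}{1-\kappa\sigma}.
$$

*All of these two-grid methods converge if and only if $\kappa\sigma<1/2$.*

*Proof.* The upper bound follows from (3.5) and $\|T\|\le\kappa\sigma$. For the lower bound we use the rank-one perturbation familiar from stability radii [5]. Choose unit vectors $x,y$ with $QA^{-1}Sy=\kappa x$. For $0<\sigma'\le\sigma$ with $\kappa\sigma'<1$, let $D=-\sigma'yx^*$. Then $A_{ff}+D$ is nonsingular, $Tx=-\kappa\sigma'x$, and

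$$
Gx=-\frac{\kappa\sigma'}{1-\kappa\sigma'}\,x .
$$

Taking $\sigma'=\sigma$ gives equality. If $\kappa\sigma\ge1/2$, taking $\sigma'=1/(2\kappa)$ gives the eigenvalue $-1$. ∎

The WAP of Theorem 2.2 gives $\kappa\le\|S\|C_W/\|A\|$, but much less is needed. Suppose $H\succeq0$, and define

$$
\mathcal A=H+\frac{A^*A}{\|A\|},\qquad \mathcal A'=H+\frac{AA^*}{\|A\|},\qquad \alpha=1+\sqrt2 .
$$

**Lemma 3.3.** *If $H\succeq0$, then for all $v$,*

$$
\|v\|_{\mathcal A}\le\alpha\|Av\|_{\mathcal A^{-1}},\qquad
\alpha^{-1}\|v\|_{\mathcal A'}\le\|v\|_{\mathcal A}\le\alpha\|v\|_{\mathcal A'} .
$$

*Proof.* Let $a=\|A\|$, so that $\|\mathcal A\|\le2a$. The vector $u=v+Av/a$ satisfies $\operatorname{Re}\langle Av,u\rangle=\|v\|_{\mathcal A}^2$ and

$$
\|u\|_{\mathcal A}\le\|v\|_{\mathcal A}+\sqrt{2/a}\,\|Av\|\le\alpha\|v\|_{\mathcal A}.
$$

This proves the first inequality. Next, $\|Av\|\le\|A^*v\|+2\|Hv\|\le\|A^*v\|+2\sqrt a\,\|v\|_H$. With $x=\|v\|_H$ and $y=\|A^*v\|/\sqrt a$, it follows that

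$$
\|v\|_{\mathcal A}^2\le x^2+(2x+y)^2\le\alpha^2(x^2+y^2)=\alpha^2\|v\|_{\mathcal A'}^2 .
$$

Exchanging $A$ and $A^*$ gives the remaining inequality. ∎

**Theorem 3.4 (Two-grid convergence).** *Let $H\succeq0$ and let restriction be seeded. Suppose $P$ and the seed satisfy the WAP with respect to $\mathcal A$. Then $\kappa\le\alpha C_WC_Z/\|A\|$. If $\eta$ in (3.4) satisfies $\alpha\eta<1$, then $\mathcal K$ is nonsingular and*

$$
\max\{\|G\|,\ \|E\|_{\mathcal A}\}\le\frac{\alpha\eta}{1-\alpha\eta}.
$$

*Proof.* By duality, $\|Sy\|_{\mathcal A^{-1}}\le C_Z\|A\|^{-1/2}\|y\|$. Lemma 3.3 and the WAP on $P$ then give the bound on $\kappa$. Hence $\|T\|\le\alpha\eta$, and (3.5) bounds $\|G\|$. Lemmas 3.1 and 3.3 give $\|A^{-1}N\|_{\mathcal A}\le\alpha\eta$, and $E=(I+A^{-1}N)^{-1}A^{-1}N$. ∎

With $Z_0=W^*$, Theorem 3.4 assumes a single approximation property, as Theorem 2.2 does. That property follows from the one in Theorem 2.2. It also follows from the classical WAP for $H$ alone, whatever the size of the skew part. Section 4.3 shows that it is strictly weaker than the one in Theorem 2.2.

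**Remark 3.5 (Fractional approximation properties).** Let $A$ be any nonsingular matrix. Suppose $\|Qv\|\le c_1\|(A^*A)^{\beta/2}v\|$ and $\|S^*u\|\le c_2\|(AA^*)^{(1-\beta)/2}u\|$ for some $\beta\in[0,1]$. The singular value decomposition gives $\kappa\le c_1c_2$. The hypothesis of Theorem 2.2 is the endpoint $\beta=1$. The two-grid theory of [8] uses properties of this type with powers whose sum exceeds one.

### 3.3. W-cycle convergence

Consider levels $\ell=0,\dots,L$, with $A_{\ell+1}=R_\ell A_\ell P_\ell$ and an exact solve on level $L$. Level indices are dropped when only one level is involved. The W-cycle applies two coarse cycles, so $B_c=(I-E_{\ell+1}^2)A_{\ell+1}^{-1}$. By (3.2) and (3.3), its error propagators satisfy $E_L=0$ and

$$
E_\ell=M^{-1}N+\widehat P\,E_{\ell+1}^2\,J\,(I-M^{-1}N). \tag{3.6}
$$

The perturbation argument for such recursions is classical [4]. The difficulty here is that the injection $J$ need not be bounded in the norm in which the two-grid method contracts. We therefore build $J$ into the norm.

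Suppose each level has an error norm $|\cdot|_\ell$ and a residual norm $|\cdot|_{\ell,*}$. Suppose that, for constants $\epsilon<1$, $c_P$, and $c_R$,

$$
\begin{aligned}
|v|_\ell&\le|A_\ell v|_{\ell,*}, & |N_\ell v|_{\ell,*}&\le\epsilon|v|_\ell,\\
|\widehat P_\ell w|_\ell&\le c_P|w|_{\ell+1}, & |R_\ell g|_{\ell+1,*}&\le c_R|g|_{\ell,*}.
\end{aligned} \tag{3.7}
$$

The first inequality is required for $\ell\le L$, and the others for $\ell<L$. The first two imply that $M_\ell$, and hence $A_{\ell+1}$, is nonsingular. Set $\nu=1/((1+\epsilon)c_R)$ and define

$$
\|v\|_{(L)}=|v|_L,\qquad \|v\|_{(\ell)}=\max\{|v|_\ell,\ \nu\|Jv\|_{(\ell+1)}\}. \tag{3.8}
$$

By (3.2), $A_{\ell+1}Jv=R(A_\ell v+Nv)$. Thus $|A_{\ell+1}Jv|_{\ell+1,*}\le\nu^{-1}|A_\ell v|_{\ell,*}$, and induction from level $L$ gives

$$
|v|_\ell\le\|v\|_{(\ell)}\le|A_\ell v|_{\ell,*}. \tag{3.9}
$$

Now let $e=M^{-1}Nv$. Then $A_\ell e=N(v-e)$, so (3.9) yields $\|e\|_{(\ell)}\le\epsilon(\|v\|_{(\ell)}+\|e\|_{(\ell)})$. Therefore

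$$
\|M^{-1}N\|_{(\ell)}\le\frac{\epsilon}{1-\epsilon},\qquad \|I-M^{-1}N\|_{(\ell)}\le\frac1{1-\epsilon}.
$$

Finally, (3.8) and $J\widehat P=I$ give

$$
\|\widehat Pw\|_{(\ell)}\le\max\{c_P,\nu\}\|w\|_{(\ell+1)},\qquad \|Jv\|_{(\ell+1)}\le\nu^{-1}\|v\|_{(\ell)}.
$$

Inserting these bounds in (3.6), we obtain

$$
\|E_\ell\|_{(\ell)}\le\frac{\epsilon+\chi\|E_{\ell+1}\|_{(\ell+1)}^2}{1-\epsilon},\qquad
\chi=\max\{1,(1+\epsilon)c_Pc_R\}. \tag{3.10}
$$

**Lemma 3.6.** *If (3.7) holds and $(4\chi+2)\epsilon\le1$, then $\|E_0\|_{(0)}\le2\epsilon$ for every $L$.*

*Proof.* The hypothesis gives $(\epsilon+4\chi\epsilon^2)/(1-\epsilon)\le2\epsilon$. Apply (3.10) inductively, starting from $E_L=0$. ∎

The next theorem gives three ways to satisfy (3.7). Part (a) uses the approximation property of Theorem 2.2 and allows any restriction. In parts (b) and (c), Lemma 3.1 supplies the defect bound for seeded restriction.

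**Theorem 3.7 (Uniform W-cycle convergence).** *Let $e_k=E_0^ke_0$. The following bounds hold for any number of levels.*

*(a) Suppose that on each level $\ell<L$, $P$ satisfies the WAP with respect to $A^*A/\|A\|$, $\|R\|\le r$, $\|\delta_F\|<1$, and*

$$
C_W\left(\frac{r\|\delta_F\|}{1-\|\delta_F\|}+\frac{\|\delta_R\|}{\|A\|}\right)\le\epsilon\le\frac1{8r}.
$$

*Then $\|A_0e_k\|\le(2\epsilon)^k\|A_0e_0\|$.*

*(b) Suppose that $H_\ell\succeq0$ on all levels and $\|A_{\ell+1}\|\le\lambda\|A_\ell\|$ for some $\lambda\ge1$. Suppose each level $\ell<L$ has defect at most $\eta\le1/(250\lambda)$ with respect to $\mathcal A_\ell$. Then*

$$
\|e_k\|_{\mathcal A_0}\le\alpha(5\eta)^k\|A_0e_0\|_{\mathcal A_0^{-1}} .
$$

*(c) Suppose that $H_0\succ0$ and that each level $\ell<L$ has defect at most $\eta\le1/8$ with respect to $H_\ell$. Then every $H_\ell$ is positive definite, and*

$$
\|e_k\|_{H_0}\le(2\eta)^k\|A_0e_0\|_{H_0^{-1}} .
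$$

*Proof.* In each case we verify the hypotheses of Lemma 3.6 and apply (3.9).

(a) Take $|v|_\ell=\|A_\ell v\|$ and $|g|_{\ell,*}=\|g\|$. Since $\|[I;-Z]\|=\|R\|$, we have $\|X\|\le r\|D\|+\|\delta_R\|$. The WAP and (2.1) then give $\|Nv\|\le\epsilon\|Av\|$. From $A\widehat Pw=J^*\mathcal Kw-N\widehat Pw$ we obtain $c_P=1/(1-\epsilon)$, and we may take $c_R=r\ge1$. Hence $\chi\le9r/7$ and $(4\chi+2)\epsilon\le50/56$.

(b) Take $|v|_\ell=\|v\|_{\mathcal A_\ell}$ and $|g|_{\ell,*}=\alpha\|g\|_{\mathcal A_\ell^{-1}}$. By Lemma 3.3, the first line of (3.7) holds with $\epsilon=\alpha\eta$.

Let $v=\widehat Pw$ and $a=\|A_\ell\|$. Then $Av=J^*\mathcal Kw-Nv$, $Jv=w$, and $\|Nv\|\le\eta\sqrt{2a}\,\|v\|_{\mathcal A}$. Therefore

$$
\|v\|_H^2\le\|w\|_{H_{\ell+1}}^2+\eta\|v\|_{\mathcal A}^2,\qquad
\frac{\|Av\|^2}{a}\le2\lambda\frac{\|\mathcal Kw\|^2}{\|\mathcal K\|}+4\eta^2\|v\|_{\mathcal A}^2 .
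$$

Adding these and using $\eta\le1/4$ gives $\|v\|_{\mathcal A}^2\le4\lambda\|w\|_{\mathcal A_{\ell+1}}^2$. Thus $c_P=2\sqrt\lambda$.

The same argument applies to $M^*R^*=J^*\mathcal K^*$ in the $\mathcal A'$-norms, where the defect is at most $\alpha^2\eta\le1/4$ by Lemma 3.3. Converting back gives $\|R^*w\|_{\mathcal A}\le2\alpha^2\sqrt\lambda\,\|w\|_{\mathcal A_{\ell+1}}$. By duality, $c_R=2\alpha^2\sqrt\lambda$. Hence $\chi\le24\lambda$, $(4\chi+2)\epsilon\le98\alpha/250<1$, and $2\epsilon\le5\eta$.

(c) If $H_\ell\succ0$ and $\eta<1$, the Hermitian part of $M$ is at least $(1-\eta)H_\ell$. By (3.2), $\mathcal K=\widehat P^*M\widehat P=RMR^*$. Therefore

$$
H_{\ell+1}\succeq(1-\eta)\widehat P^*H_\ell\widehat P,\qquad H_{\ell+1}\succeq(1-\eta)RH_\ell R^* , \tag{3.11}
$$

and all $H_\ell$ are positive definite by induction. Take $|v|_\ell=\|v\|_{H_\ell}$ and $|g|_{\ell,*}=\|g\|_{H_\ell^{-1}}$. The first inequality of (3.7) follows from $\|v\|_H^2=\operatorname{Re}\langle Av,v\rangle$. The others hold with $\epsilon=\eta$ and $c_P=c_R=(1-\eta)^{-1/2}$. Hence $\chi\le9/7$ and $(4\chi+2)\epsilon\le50/56$. ∎

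**Remark 3.8 (Coarse-level hypotheses).** In (b), one may take $\lambda=\max_\ell\|R_\ell\|\|P_\ell\|$. Semidefiniteness passes to the next level if $Z_0=W^*$ and $D+D^*\succeq0$, because then $\mathcal K=\widehat P^*(A+Q^*DQ)\widehat P$. The sign condition on $D$ can be arranged by relaxing on a slightly shifted block. Indeed, if $\|\Delta^{-1}-(A_{ff}+\mu I)\|\le\mu$, then $D+D^*\succeq0$ and $\|D\|\le2\mu$.

### 3.4. V-cycle convergence

The V-cycle uses $B_c=B_{\ell+1}$ in (3.3), with $B_L=A_L^{-1}$. In this subsection $E_\ell=I-B_\ell A_\ell$ denotes its error propagator. Errors made on different levels now accumulate, and Theorem 3.7(a) has no V-cycle analogue.

**Example 3.9 (A divergent V-cycle).** Let $A_0=I-\Sigma$, where $\Sigma$ is the lower shift matrix of order $2^L$. On each level take the odd points as F-points, with exact F-relaxation, $W=I$, and $Z=(1-\delta)I$ for a small $\delta>0$.

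For $I-\Sigma$, the blocks are $A_{ff}=A_{cc}=I$, $A_{cf}=-I$, and $A_{fc}=-\Sigma$. It follows that $A_\ell=(1-\delta)^\ell(I-\Sigma)$ and $\widehat W=\Sigma$. Since $Qv=-J(I-\Sigma)v$, every level has $C_W\le2$, $\|\delta_R\|\le\delta\|A\|$, and $\|R\|\le\sqrt2$. Thus Theorem 3.7(a) applies for small $\delta$.

Let $e$ denote the last unit vector on each level. Then $J^*e=e$, $\widehat Pe=e$, and $B_\ell J^*=\widehat PB_{\ell+1}$. Hence $B_0A_0e=(1-\delta)^{-L}e$, and the V-cycle diverges for large $L$.

In the positive definite case, the worst possible accumulation can be determined exactly.

**Theorem 3.10 (Sharp V-cycle bound).** *Let $H_0\succ0$, and suppose each level $\ell<L$ has defect at most $\eta_\ell<1$ with respect to $H_\ell$. Put $\pi_\ell=\prod_{j=\ell}^{L-1}(1-\eta_j)^{-1}$. Then, in a suitable norm,*

$$
\|E_0\|\le\pi_0-1 .
$$

*If $\pi_0<2$, the errors satisfy*

$$
\|e_k\|_{H_0}\le\frac{\pi_0}{2-\pi_0}\,(\pi_0-1)^k\,\|A_0e_0\|_{H_0^{-1}} .
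$$

*No smaller function of $\eta_0,\dots,\eta_{L-1}$ bounds $\rho(E_0)$, even for seeded hierarchies of real symmetric tridiagonal matrices.*

*Proof.* As in (3.11), every $H_\ell$ is positive definite. Moreover, $\widehat P$ has norm at most $\nu_\ell=(1-\eta_\ell)^{-1/2}$ in the $H$-norms, and the same holds for $R$ in the $H^{-1}$-norms.

Let $[Y]_\ell=\|H_\ell^{1/2}YH_\ell^{1/2}\|$. We have $[A^{-1}]_\ell\le1$ and $[M^{-1}]_\ell\le(1-\eta_\ell)^{-1}$. Since $M^{-1}-A^{-1}=-M^{-1}NA^{-1}$, equation (3.3) gives

$$
[B_\ell-A_\ell^{-1}]_\ell\le\frac{\eta_\ell+[B_{\ell+1}-A_{\ell+1}^{-1}]_{\ell+1}}{1-\eta_\ell}.
$$

By induction, $[B_\ell-A_\ell^{-1}]_\ell\le\pi_\ell-1$, and so $[B_\ell]_\ell\le\pi_\ell$.

Define $\|\cdot\|_{(\ell)}$ by (3.8), now with $|v|_\ell=\|v\|_{H_\ell}$ and weight $\nu_\ell$. Because $JB_\ell=B_{\ell+1}R$ and $\nu_\ell^2\pi_{\ell+1}=\pi_\ell$, a second induction gives

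$$
\|B_\ell g\|_{(\ell)}\le\pi_\ell\|g\|_{H_\ell^{-1}}. \tag{3.12}
$$

By (3.2) and (3.3), $B_\ell M=I-\widehat PE_{\ell+1}J$. Therefore $E_\ell=B_\ell N+\widehat PE_{\ell+1}J$. In the new norms, $\widehat P$ is bounded by $\nu_\ell$ and $J$ by $\nu_\ell^{-1}$. Hence

$$
\|E_\ell\|_{(\ell)}\le\eta_\ell\pi_\ell+\|E_{\ell+1}\|_{(\ell+1)} .
$$

Since $\eta_\ell\pi_\ell=\pi_\ell-\pi_{\ell+1}$, the sum telescopes to $\|E_0\|_{(0)}\le\pi_0-1$. The bound on $e_k$ follows from (3.12) and $e_0=(I-E_0)^{-1}B_0A_0e_0$.

For sharpness, let $t>0$ and $\mu_0=1$, and consider matrices on the unknowns $v_\ell,\dots,v_L$ with

$$
\langle A_\ell v,v\rangle=\mu_\ell|v_\ell|^2+t\sum_{i=\ell+1}^L|v_i-v_{i-1}|^2 .
$$

On level $\ell$, let $v_\ell$ be the only F-point, and take $W=0$, $Z_0=0$, and $D=-\eta_\ell\mu_\ell$. The defect is at most $\eta_\ell$. The Schur complement of $M$ has the same form, with

$$
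\mu_{\ell+1}^{-1}=\big((1-\eta_\ell)\mu_\ell\big)^{-1}+t^{-1}.
$$

Here $\widehat P=R^*$, so $B_0$ is symmetric. Since $JB_\ell J^*=B_{\ell+1}$, the last diagonal entry of $B_0$ is $\mu_L^{-1}$, which tends to $\pi_0$ as $t\to\infty$. The last diagonal entry of $A_0^{-1}$ is $1+L/t$. The largest eigenvalue of $B_0A_0$ is at least the ratio of these entries. Thus $\liminf_{t\to\infty}\rho(E_0)\ge\pi_0-1$. ∎

Consequently, the V-cycle converges whenever $\prod_\ell(1-\eta_\ell)>1/2$, and it can diverge whenever this product is smaller than $1/2$.

## 4. The upwind case

### 4.1. Discontinuous Galerkin discretizations

Consider the steady transport equation $\mathbf b\cdot\nabla u+cu=f$, with inflow boundary data, on a conforming, shape-regular simplicial mesh in $\mathbb R^d$. Assume that $\mathbf b$ and $c\ge0$ are constant on each element $K$, and that $\mathbf b$ has continuous normal components across faces. Assume also that

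$$
w_K=c_K+|\mathbf b_K|/h_K>0,\qquad h_K=\operatorname{diam}K .
$$

Closed streamlines and arbitrary jumps in $c$ are allowed.

The upwind discontinuous Galerkin (DG) matrix for polynomials of total degree at most $p$ is defined by

$$
\langle Av,u\rangle=\sum_K\int_K(\mathbf b\cdot\nabla v+cv)\bar u+\sum_e|\mathbf b\cdot n_e|\int_e(v^+-v^-)\bar u^+ . \tag{4.1}
$$

Here $v^+$ and $v^-$ are the downwind and upwind traces on the face $e$, taken to be zero outside the domain. We use an elementwise basis in which $\|v\|^2=\sum_Kw_K\|v\|_K^2$, where $\|\cdot\|_K$ and $\|\cdot\|_e$ denote $L^2$-norms.

Coarsening is by whole elements. Fix a strength threshold $\theta>0$. Call a splitting *admissible* if each F-element $K$ satisfies one of two conditions:

1. $c_K\ge|\mathbf b_K|/h_K$.
2. Condition 1 fails, and $K$ has a face $e_K$ with $|\mathbf b\cdot n_{e_K}|\ge\theta|\mathbf b_K|$ that is shared with a C-element or lies on the boundary.

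For constant $\mathbf b$, any maximal independent set in the graph of such strong faces is an admissible set of C-elements.

If $e_K$ is shared with a C-element, interpolate to $K$ the polynomial that is constant along $\mathbf b_K$ and matches the C-element's trace on $e_K$. On all other F-elements, interpolate zero. Each F-element thus uses at most one neighbor, and for $p=0$ this is one-point interpolation.

**Theorem 4.1 (Upwind DG).** *In this setting, let $A$ be nonsingular (for example, let $c>0$) and let the splitting be admissible. Use $m$ element-block Jacobi sweeps for $\Delta$, and the seed $Z_0=W^*$. There are constants $C$, $m_0$, and $q<1$, depending only on $d$, $p$, $\theta$, and shape regularity, such that the two-grid method satisfies*

$$
\|E\|_{\mathcal A}\le Cq^m\qquad\text{for all }m\ge m_0 .
$$

*Proof.* Throughout, $C$ depends only on the listed quantities. Write $A=\Lambda-\mathcal L$, where $\Lambda$ is the element-block diagonal. For complex $|\zeta|\le1$, let $A(\zeta)=\Lambda-\zeta\mathcal L$. This replaces $v^-$ by $\zeta v^-$ in (4.1).

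The standard inverse and trace inequalities [3] give

$$
\|\mathbf b\cdot\nabla v\|_K\le Cw_K\|v\|_K,\qquad |\mathbf b\cdot n_e|\,\|v|_K\|_e^2\le Cw_K\|v\|_K^2
$$

for each face $e$ of $K$. Hence $\|\Lambda\|,\|\mathcal L\|\le C$. Integration by parts gives

$$
\mathcal E_\zeta(v):=\operatorname{Re}\langle A(\zeta)v,v\rangle
=\sum_Kc_K\|v\|_K^2+\frac12\sum_e|\mathbf b\cdot n_e|\Big(\|v^+-\zeta v^-\|_e^2+(1-|\zeta|^2)\|v^-\|_e^2\Big). \tag{4.2}
$$

In particular, $H\succeq0$.

*Streamline derivatives.* Following Johnson and Pitkäranta [6], test with $u=w_K^{-1}\mathbf b\cdot\nabla v$ on F-elements and $u=0$ on C-elements. The streamline term in $\langle A(\zeta)v,u\rangle$ equals $\|u\|^2$. By the Cauchy–Schwarz and trace inequalities, the other two terms are bounded by $C\mathcal E_\zeta(v)^{1/2}\|u\|$. Therefore

$$
\sum_{K\in F}w_K^{-1}\|\mathbf b\cdot\nabla v\|_K^2=\|u\|^2\le C\big(\mathcal E_\zeta(v)+\|(A(\zeta)v)_f\|^2\big). \tag{4.3}
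$$

*A local estimate.* Under condition 1, $w_K\|y\|_K^2\le2c_K\|y\|_K^2$ for every $y$. Under condition 2, every polynomial $y$ of degree at most $p$ satisfies

$$
w_K\|y\|_K^2\le C\big(|\mathbf b\cdot n_{e_K}|\,\|y\|_{e_K}^2+w_K^{-1}\|\mathbf b\cdot\nabla y\|_K^2\big). \tag{4.4}
$$

To see this, map $K$ to the reference simplex. The normalized flow direction then lies in a compact set of directions transversal to the reference face. A polynomial that vanishes on that face and is constant along such a direction is zero. By compactness and scaling,

$$
\|y\|_K^2\le C\big(h_K\|y\|_{e_K}^2+h_K^2|\mathbf b_K|^{-2}\|\mathbf b\cdot\nabla y\|_K^2\big).
$$

Multiplying by $w_K\le2|\mathbf b_K|/h_K$ gives (4.4).

Apply these estimates to $y=(v-Pv_c)|_K$, for which $\mathbf b\cdot\nabla y=\mathbf b\cdot\nabla v$. There are two cases in which $\|y\|_{e_K}^2$ equals the corresponding bracket in (4.2). The first is $\zeta=1$, where $y$ is the jump of $v$ on $e_K$ up to sign. The second is $v_c=0$, where the trace of $v$ from the other side of $e_K$ vanishes. In both cases, summing over F-elements and using (4.3) gives

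$$
\|Qv\|^2\le C\big(\mathcal E_\zeta(v)+\|(A(\zeta)v)_f\|^2\big). \tag{4.5}
$$

*The WAP.* For $\zeta=1$, inequality (4.5) and $\|A\|\le C$ give the WAP with respect to $\mathcal A$, with $C_W=C_Z\le C$.

*Relaxation.* For $v_c=0$, inequality (4.5) gives

$$
\|v_f\|^2\le C\big(\|v_f\|\,\|A_{ff}(\zeta)v_f\|+\|A_{ff}(\zeta)v_f\|^2\big).
$$

Thus $\|A_{ff}(\zeta)^{-1}\|\le C$ for all $|\zeta|\le1$. Since $\|\mathcal L\|\le C$, a Neumann series extends this bound, with twice the constant, to a disk $|\zeta|\le1/q$ for some $q<1$.

Let $Y=\Lambda_{ff}^{-1}\mathcal L_{ff}$ be the block Jacobi iteration matrix. Then $(I-\zeta Y)^{-1}=A_{ff}(\zeta)^{-1}\Lambda_{ff}$ is uniformly bounded on that disk. Cauchy's estimate gives $\|\delta_F\|=\|Y^m\|\le Cq^m$. The result now follows from (2.1) and Theorem 3.4. ∎

Theorem 4.1 covers the constant-velocity DG matrices on simplicial meshes tested in [9], with the transfer operators described above. It is a two-grid result. The hypotheses of Theorem 3.7(b) are not verified here for the coarser DG levels.

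### 4.2. M-matrices

For first-order schemes, the hypotheses can be verified on all levels. Let $\mathfrak M$ be the class of nonsingular real matrices with nonpositive off-diagonal entries, row sums $s=A\mathbf 1\ge0$, and column sums $s'=A^T\mathbf 1\ge0$. Nonsingular upwind finite volume matrices for divergence-free flow with nonnegative reaction belong to this class. In this subsection, $\le$ and $\ge$ between matrices are entrywise.

For $A\in\mathfrak M$,

$$
\|v\|_H^2=\frac12\sum_{i\ne j}|a_{ij}||v_i-v_j|^2+\frac12\sum_i(s_i+s_i')|v_i|^2. \tag{4.6}
$$

If this expression vanishes, then $Av=0$. Hence $H\succ0$.

Write $A_{ff}=\Lambda-\mathcal L$, with $\Lambda$ its diagonal. Call the splitting *dominant* if

$$
\mathcal L\mathbf 1\le\tfrac12\Lambda\mathbf 1,\qquad \mathcal L^T\mathbf 1\le\tfrac12\Lambda\mathbf 1 .
$$

Splittings of this kind are used in [7, 15]. One with at least $n/4$ F-points always exists, by the usual maximum-cut argument. Partition the points into four classes so that the total weight $|a_{ij}|+|a_{ji}|$ within classes is minimal. Each point $i$ then has at most a quarter of its weight, hence at most $a_{ii}/2$, in its own class. Take a largest class as F.

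Let $\Omega=\operatorname{diag}(A_{ff}\mathbf 1)$ and $\Omega'=\operatorname{diag}(A_{ff}^T\mathbf 1)$, so that $\Omega,\Omega'\ge\Lambda/2$. Use direct interpolation and the corresponding seed,

$$
W=-\Omega^{-1}A_{fc},\qquad Z_0=-A_{cf}\Omega'^{-1}. \tag{4.7}
$$

**Theorem 4.2 (M-matrices).** *Let $A_0\in\mathfrak M$. On each level use a dominant splitting, (4.7), (2.2), and $m_\ell\ge3$ Jacobi sweeps. Then every $A_\ell$ lies in $\mathfrak M$, and level $\ell$ has defect at most $6/(2^{m_\ell}-1)$ with respect to $H_\ell$. In particular, for every $A_0\in\mathfrak M$ and every $L$:*

- *with $m_\ell=6$, the W-cycle converges with factor at most $4/21$;*
- *with $2^{m_\ell}\ge1+6(\ell+3)^2$, the V-cycle converges with factor at most $1/2$.*

*Proof.* Consider one level. For an F-point $i$,

$$
\Omega_{ii}(Qv)_i=s_iv_i+\sum_{j\in C}|a_{ij}|(v_i-v_j),\qquad \Omega_{ii}=s_i+\sum_{j\in C}|a_{ij}| .
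$$

The Cauchy–Schwarz inequality and (4.6) give $\|Qv\|_\Omega^2\le2\|v\|_H^2$. Hence $\|Qv\|_\Lambda\le2\|v\|_H$. In the same way, $\|S^*u\|_\Lambda\le2\|u\|_H$.

By dominance and the Schur test, $\widetilde Y=\Lambda^{-1/2}\mathcal L\Lambda^{-1/2}$ has norm at most $1/2$. By (2.1),

$$
\|\Lambda^{-1/2}D\Lambda^{-1/2}\|=\|(I-\widetilde Y)\widetilde Y^m(I-\widetilde Y^m)^{-1}\|\le\frac{3}{2(2^m-1)} .
$$

Since $N=SDQ$, the defect is at most $6/(2^m-1)<1$. In particular, $\mathcal K$ is nonsingular.

It remains to check the signs in $\mathcal K$. Let $\Xi=Z-\delta_R\Omega^{-1}$. Then $\mathcal K=A_{cc}+\Xi A_{fc}$. Using $A_{fc}\mathbf 1=s_f-\Omega\mathbf 1$ and $\Xi\Omega\mathbf 1=-A_{cf}\mathbf 1$, we obtain $\mathcal K\mathbf 1=s_c+\Xi s_f$. Thus $\Xi\ge0$ implies both nonpositive off-diagonal entries and nonnegative row sums.

Put $U=-A_{cf}$, $Y=\Lambda^{-1}\mathcal L$, and $\Gamma=\Lambda Y^m$. These matrices are nonnegative, as are $\Delta$ and $Z_0$. From (2.2),

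$$
Z=U\Delta+Z_0\Gamma\Lambda^{-1},\qquad \delta_R=(Z_0A_{ff}-U)Y^m .
$$

Therefore

$$
\Xi=U\Delta+Z_0\mathcal LY^m\Omega^{-1}+Z_0\Gamma\big(\Lambda^{-1}-\tfrac12\Omega^{-1}\big)+\big(U\Lambda^{-1}-\tfrac12Z_0\big)\Gamma\Omega^{-1}.
$$

Every term is nonnegative, because $\Omega,\Omega'\ge\Lambda/2$.

Applied to $A^T$, the construction produces $Z_0^T$, $W^T$, and $\Delta^T$ in place of $W$, $Z_0$, and $\Delta$. It therefore produces $M^T$ and its Schur complement $\mathcal K^T$. So the column sums of $\mathcal K$ are also nonnegative, and $\mathcal K\in\mathfrak M$.

The two convergence factors follow from Theorem 3.7(c) with $\eta=2/21$, and from Theorem 3.10 with $\prod_{j\ge3}(1-j^{-2})=2/3$. ∎

### 4.3. The role of the seed

The seed cannot simply be dropped. On a periodic $n\times n$ grid, with $n\ge4$ even and $h=1/n$, let

$$
(Av)_{ij}=(1+h)v_{ij}-\tfrac12v_{i-1,j}-\tfrac12v_{i,j-1}.
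$$

This is a scaled upwind discretization of $u_x+u_y+2u$. Let the points with odd $i$ be F-points. Interpolate each by value from its left neighbor, which is its only C-connection, so that $W=I$. Use $m$ Jacobi sweeps.

**Proposition 4.3.** *With $Z_0=W^*$ and $m\ge5$, the two-grid method satisfies $\rho(E)\le8/(2^m-9)$ for all $h$. With $Z_0=0$ and any fixed $m$, there is $c_m>0$ such that, for all small $h$, either $\mathcal K$ is singular or $\rho(E)\ge c_mh^{-1/2}$.*

*Proof.* By (4.6), $\|Qv\|^2\le4\|v\|_H^2$. Also $\|\delta_F\|\le2^{-m}$ and $\|A_{ff}\|\le2$, so $\|D\|\le2/(2^m-1)$. With $Z_0=W^*$, the defect is therefore at most $8/(2^m-1)$. Theorem 3.10 with $L=1$ gives the first claim.

Now let $Z_0=0$. Consider Fourier modes with vertical frequency $\vartheta\in2\pi h\mathbb Z$ and coarse horizontal frequency $\varphi\in4\pi h\mathbb Z$. The symbol of $A$ is

$$
\begin{bmatrix}\hat a&-1/2\\-t/2&\hat a\end{bmatrix},\qquad \hat a=1+h-\tfrac12e^{-i\vartheta},\qquad t=e^{-i\varphi}.
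$$

Hence $T=QA^{-1}SD$ has the eigenvalue

$$
\frac{\hat a-t/2}{\hat a^2-t/4}\cdot\frac{\hat a\,y^m}{1-y^m},\qquad y=\frac{e^{-i\vartheta}}{2+2h}.
$$

Choose $\vartheta=\sqrt h+O(h)$ and $\varphi=\xi\sqrt h+O(h)$, with $\xi=2^{-m}-2$. The first factor is

$$
\frac{2(1+\xi)}{2+\xi}+O(\sqrt h)=-2(2^m-1)+O(\sqrt h),
$$

and the second is $1/(2(2^m-1))+O(\sqrt h)$. Their product is $-1+O(\sqrt h)$. The second claim follows from (3.5). ∎

For this interpolation, the WAP with respect to $\mathcal A$ holds uniformly in $h$. The WAP of Theorem 2.2 does not, since it would give uniform convergence of the unseeded method for large $m$. The example is consistent with the experiments in [9], whose transport problems have no closed streamlines.

## 5. Conclusions

The two-grid theory of reduction-based AMG extends to W-cycles with any number of levels, provided the approximation property holds on each level and the errors in restriction and F-relaxation are below a fixed threshold. V-cycles accumulate these errors, at a worst-case rate that Theorem 3.10 determines exactly in the positive definite case. Seeding the restriction allows the WAP with respect to $A^*A$ to be replaced by a weaker property when the Hermitian part is semidefinite. Local interpolation has this weaker property for the upwind DG and M-matrix classes of Section 4.

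Two questions remain open. The first is whether the multilevel hypotheses can be verified on the coarse levels of high-order DG hierarchies. The second is how to control fill in the coarse operators, which is needed to turn these convergence rates into bounds on total work. The constants above have not been optimized, apart from those in Theorems 3.2 and 3.10, and no numerical experiments are reported.
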